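# Accelerating the Selection Technique with Nine Stored Vectors: Split Equality Problems and Piecewise Smooth Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** The selection technique for the multiple-sets split equality problem uses, at each point, only the most remote of t constraint sets. The resulting gradient method stores a few vectors but can need order ε⁻² steps to reach residual ε. Accelerated bundle methods need order ε⁻¹ steps but store about t vectors. We show that this storage is unn ecessary. For consistent problems in real Hilbert spaces, a randomized method with nine vectors and O(t²) scalars needs an expected t^{O(1)} ε⁻¹ log(1/ε) selections. For fixed t ≥ 2 this is optimal up to the logarithm among methods that form linear combinations, however many vectors they store. The result follows from a theorem for all convex functions with t unknown smooth pieces. We assume exact arithmetic, a fixed rule for ties, and known bounds on t, the smoothness constant and the initial distance. The exponent of t is absolute but very large.

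**Keywords:** multiple-sets split equality problem; selection technique; acceleration; limited memory; piecewise smooth function

## 1. Introduction

Many inverse problems in image reconstruction and radiation therapy ask for points that satisfy several convex constraints and are coupled by linear operators. The split feasibility problem [1] and the split equality problem [2] are standard models, and both are cases of the following problem.

Let $H_1,H_2,H_3$ be real Hilbert spaces, let $C_i\subseteq H_1$ and $Q_i\subseteq H_2$ be closed and convex, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators. Put $H=H_1\times H_2$, $S_i=C_i\times Q_i$ and $G=[A,-B]$. The multiple-sets split equality problem (MSSEP) is

$$\text{find}\quad w\in\bigcap_{i=1}^tS_i\quad\text{such that}\quad Gw=0. \tag{1}$$

We assume that its solution set $\Omega$ is nonempty. Let $i(w)$ be the smallest index of a set farthest from $w$, and define

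$$g(w)=\tfrac12\max_i\|w-P_{S_i}w\|^2+\tfrac12\|Gw\|^2,\qquad g'(w)=w-P_{S_{i(w)}}w+G^*Gw. \tag{2}$$

We call $\operatorname{res}(w)=\sqrt{2g(w)}$ the *residual*, and one evaluation of $(g,g')$ a *selection*.

Tian, Jiang and Shi [3] (see also [4]) studied the iteration

$$w_{n+1}=w_n-\lambda_n\frac{g(w_n)}{\|g'(w_n)\|^2}\,g'(w_n),\qquad \lambda_n\in(0,4). \tag{3}$$

They proved weak convergence, and strong convergence of an anchored variant. Their evidence on speed was numerical. In the worst case, (3) needs order $\varepsilon^{-2}$ selections to reach residual $\varepsilon$ (Example 1).

If every set can be addressed by its index, Nesterov's method [5] applied to the sum of the squared distances gives order $\varepsilon^{-1}$ with a few vectors. A selection, however, reveals only the most remote set, and $g$ is not differentiable. We ask whether selections alone permit the accelerated rate with the storage of (3).

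The closest results concern convex functions with $t$ unknown smooth pieces, such as $g$.

- Han and Lewis [6] obtained local linear convergence under regularity conditions by maintaining one point for each piece.
- Zhang and Sra [7] showed that a bundle-level method attains the unaccelerated rates of smooth optimization.
- Lin and Zhang [8] obtained accelerated rates. Their method gives order $t/\varepsilon$ for (1).

The global guarantees in [7,8] require a bundle of at least $t$ cuts. Aggregation permits a bundle of constant size [9,10], but for $g$ the known guarantees are then those of nonsmooth optimization. Davis and Jiang [11] obtain a nearly linear rate without a bundle, but only locally and under quadratic growth and a manifold structure. We know of no earlier method with a dimension-free accelerated rate on this class whose number of stored vectors is independent of $t$.

We give such a method, with nine vectors (Theorem 1). For (1) it yields the rate stated in the abstract and an accelerated linear rate under an error bound. With a tenth vector it converges strongly to the nearest solution (Theorem 2).

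The main point is that two vectors can stand in for the bundle. We look for a plane on which the oracle returns all the subgradient directions that matter, and recompute these whenever they are needed. In work on the memory question of Woodworth and Srebro [12], Blanchard [13, Section 3.1] noted, as an obstacle to lower bounds, that a low-dimensional subspace can expose all the faces of a cube. Our task is to find such a plane for unknown curved pieces, without ever holding many vectors. We move the plane at random in directions orthogonal to what it already exposes. This resembles the Edge-Walk of Lovett and Meka [14], but our constraints are hidden, and an exposed constraint can be lost again. Termination follows from an estimate for planar martingales whose convex hull cannot shrink.

Section 2 fixes the model and collects some planar geometry. Section 3 contains the algorithms and their analysis. Section 4 gives two examples on the rates, and Section 5 concludes.

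## 2. Preliminaries

In the general results, $H$ is any real Hilbert space. We write $\operatorname{poly}(t)$ for a quantity bounded by $Ct^C$ with an absolute constant $C$.

**Definition 1** ([7,8]). Let $F:H\to\mathbb R$ be convex, with a fixed choice of subgradients $F'(x)\in\partial F(x)$. We call $F$ *$(t,L)$-piecewise smooth* if $H$ is covered by sets $X_1,\dots,X_t$, called pieces, such that

$$F(x)\le F(x')+\langle F'(x'),x-x'\rangle+\tfrac L2\|x-x'\|^2\quad\text{whenever } x,x' \text{ lie in the same piece}. \tag{4}$$

The algorithm does not know the pieces. A maximum of $t$ convex functions with $L$-Lipschitz gradients is of this type when $F'$ is the gradient of the first active function. In particular, $g$ is $(t,L)$-piecewise smooth for $L\ge1+\|G\|^2$. Each of its smooth components has zero gradient on $\Omega$, so

$$\|g'(w)\|\le L\|w-w^*\|\qquad(w^*\in\Omega). \tag{5}$$

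**Definition 2.** A *method with $k$ vectors* has $k$ registers for elements of $H$, initially holding the starting point or $0$. It may

- replace a register by a linear combination of the registers;
- compute the inner product of two registers;
- call the oracle, which replaces a register holding $x$ by $F'(x)$ and returns the scalar $F(x)$;
- store real scalars, compute with them and draw random ones.

Arithmetic is exact. Vectors have no accessible coordinates, so they cannot be copied into scalars.

For a compact convex set $Y\subset\mathbb R^2$, let $h_Y$ be its support function. Let $U$ be the unit disc. A segment has perimeter twice its length.

**Lemma 1** (Cauchy and Steiner formulas, [15]). *We have $\operatorname{per}Y=\int_{|\theta|=1}h_Y(\theta)\,d\theta$, and $\operatorname{area}(Y+\omega U)=\operatorname{area}Y+\omega\operatorname{per}Y+\pi\omega^2$ for $\omega\ge0$.*

**Lemma 2.** *Let $Z$ be a convex polygon, possibly a segment or a point. Let $y\notin Z$ have distance $\delta$ from $Z$ and distance $d$ from the nearest vertex. Then*

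$$\int_{|\theta|=1}\big(\langle y,\theta\rangle-h_Z(\theta)\big)_+\,d\theta\le\frac{2\delta^2}{d},\qquad \operatorname{area}\operatorname{conv}(Z\cup\{y\})-\operatorname{area}Z\ge\delta\sqrt{d^2-\delta^2}.$$

**Proof.** The integral is the increase in perimeter caused by adding $y$, and it can only grow when $Z$ is replaced by a subset. If $d=\delta$, replace $Z$ by the nearest vertex to obtain $2\delta$.

Otherwise the point of $Z$ nearest to $y$ is interior to an edge $[a,b]$. The integral is then at most

$$|y-a|+|y-b|-|a-b|\le\frac{\delta^2}{|y-a|}+\frac{\delta^2}{|y-b|}\le\frac{2\delta^2}d.$$

The triangle $aby$ has interior disjoint from $Z$, height $\delta$, and base at least $2\sqrt{d^2-\delta^2}$. □

**Lemma 3.** *If $y\in\mathbb R^2$, $\xi\ne0$, and $\gamma$ is uniform on the unit circle, then*

$$\mathbb E|y+\xi\gamma|^{1/2}\ge|y|^{1/2}+\frac{\xi^2}{16(|y|+|\xi|)^{3/2}}.$$

**Proof.** The distributional Laplacian of $|x|^{1/2}$ is $\frac14|x|^{-3/2}$. Hence $|x|^{1/2}-\frac1{16}(|y|+|\xi|)^{-3/2}|x-y|^2$ is subharmonic on the disc of radius $|\xi|$ about $y$. Apply the mean value inequality. □

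## 3. Main Results

Throughout this section,

$$m=t+1,\qquad D=(4800m^2)^5,\qquad N=144mD^2,\qquad \nu=N^{-14}. \tag{6}$$

Thus $N$ and $1/\nu$ are $\operatorname{poly}(t)$.

### 3.1. A planar walk whose convex hull cannot shrink

**Proposition 1.** *Let $y_0,\dots,y_t\in\mathbb R^2$ start at the origin. Before each step, depending on the past, a process either halts or chooses real speeds $\xi_0=0,\xi_1,\dots,\xi_t$ such that $\frac13\le\max_i|\xi_i|\le1$ and*

$$\max_i\big(\langle y_i,\theta\rangle+s\xi_i\big)\ge\max_i\langle y_i,\theta\rangle-N^{-12}\qquad(|\theta|=1,\ |s|\le1). \tag{7}$$

*It then draws a fresh uniform unit vector $\gamma$ and replaces each $y_i$ by $y_i'=y_i+\xi_i\gamma$. The probability that it makes $N$ steps is at most $1/2$.*

**Proof.** Let $T$ be the first time at which the process halts, has made $N$ steps, or satisfies $\max_i|y_i|\ge D$. Each step increases $\sum_i|y_i|^2$ by at least $1/9$ in conditional expectation. Hence

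$$\mathbb ET\le9m(D+1)^2,\qquad \mathbb P(T=N)\le\tfrac14. \tag{8}$$

It remains to show that the points rarely reach distance $D$. We do so by bounding the growth of the perimeter. Fix a step taken before time $T$. Let $Y$ and $Y'$ be the convex hulls before and after it, and put $\omega=1/N$.

*Step 1. An inner polygon.* Call a unit vector $\theta$ good if $|\langle y_i-y_j,\theta\rangle|\ge N^{-3}|y_i-y_j|$ for all $i,j$. The other directions have total arc length at most $\pi m^2N^{-3}$. Let $Z$ be the convex hull of those $y_l$ that maximize $\langle\cdot,\theta\rangle$ over $Y$ for some good $\theta$.

The functions $h_Y$ and $h_Z$ are $D$-Lipschitz and agree in good directions. Since $2\pi m^2DN^{-3}\le\omega$, this gives the first part of

$$Z\subseteq Y\subseteq Z+\omega U,\qquad Y\subseteq Y'+\omega U. \tag{9}$$

The second part is (7) with $s=\langle\gamma,\theta\rangle$.

We claim that for each vertex $y_l$ of $Z$ and each $i$ there is a $j$ with

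$$|y_j-y_l|\le\omega,\qquad|\xi_i|\le|\xi_i-\xi_j|+\omega. \tag{10}$$

Take a good $\theta$ for which $y_l$ is a maximizer, and take $s=\pm N^{-6}$ with $s\xi_i\le0$. By (7), some $j$ satisfies

$$s\xi_j+N^{-12}\ge\langle y_l-y_j,\theta\rangle\ge N^{-3}|y_l-y_j|.$$

Therefore $|y_l-y_j|\le2N^{-3}$. Also $s\xi_j\ge-N^{-12}$, so either $\xi_i\xi_j\le0$ or $|\xi_j|\le N^{-6}$. This proves (10).

*Step 2. The increase in perimeter.* Let $\delta_i$ be the distance from $y_i'$ to $Z$, and $d_i$ its distance to the nearest vertex of $Z$. By (9), $\delta_i\le|\xi_i|+\omega\le2$. Put $\Delta_i=\int(\langle y_i',\theta\rangle-h_Z(\theta))_+\,d\theta$. Lemma 1 gives

$$\operatorname{per}Y'\le\operatorname{per}Z+\sum_i\Delta_i\le\operatorname{per}Y+\sum_i\Delta_i .$$

Only indices with $\delta_i>0$ contribute, and for them $\Delta_i\le2\delta_i^2/d_i$ by Lemma 2. Set $r=D^{3/5}\ge4$ and

$$J=\operatorname{area}Y'-\operatorname{area}Y+16D\omega,\qquad B_{ij}=\frac{(\xi_i-\xi_j)^2}{(|y_i-y_j|+|\xi_i-\xi_j|)^{3/2}},$$

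where $B_{ij}=0$ if $\xi_i=\xi_j$. The sets $Z$ and $Y'$ lie in $(D+1)U$, so adding $\omega U$ increases their areas by at most $8D\omega$. Hence (9) yields

$$J\ge\operatorname{area}\operatorname{conv}(Z\cup\{y_i'\})-\operatorname{area}Z\ge0\qquad\text{for every } i.$$

Suppose that $d_i>r$. Then Lemma 2 gives $J\ge\delta_ir/2$, so $\Delta_i\le4\delta_i/r\le8J/r^2$.

Suppose instead that $d_i\le r$. Apply (10) to the vertex nearest to $y_i'$, and write $\xi=|\xi_i-\xi_j|$. Then $\delta_i\le\xi+2\omega$ and $|y_i-y_j|\le d_i+\xi+2\omega$. If $\xi\le\omega$, then $\Delta_i\le2\delta_i\le6\omega$. If $\xi>\omega$, then $\delta_i\le\min\{3\xi,d_i\}$ and $|y_i-y_j|+\xi\le d_i+4\xi\le3r$. Consequently

$$\Delta_i\,(|y_i-y_j|+\xi)\le2\delta_i^2+8\delta_i\xi\le42\xi^2,$$

and so $\Delta_i\le42\sqrt{3r}\,B_{ij}\le73\sqrt r\,B_{ij}$.

Together these cases give

$$\operatorname{per}Y'-\operatorname{per}Y\le\frac{8mJ}{r^2}+6m\omega+73\sqrt r\sum_{i,j}B_{ij}. \tag{11}$$

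*Step 3. Summation.* Over the first $T$ steps, the terms $J$ sum to at most $\pi(D+1)^2+16D\le4D^2$. By Lemma 3, the expected sum of each $B_{ij}$ is at most $16\sqrt{2D+2}\le32\sqrt D$. Thus the hull $Y_T$ at time $T$ satisfies

$$\mathbb E\operatorname{per}Y_T\le\frac{32mD^2}{r^2}+6m+2336m^2\sqrt{rD}\le2400m^2D^{4/5}=\frac D2.$$

Since $y_0=0$, a point at distance $D$ forces the perimeter to be at least $2D$. By Markov's inequality this has probability at most $1/4$ at time $T$. Combining this with (8) proves the assertion. □

### 3.2. A local search that keeps its bundle in two vectors

In this subsection, $f$ is $(t,\nu^3/2)$-piecewise smooth and $f(0)=0$. We want to solve the following task.

**(P)** *Return $u$ with $\|u\|\le3$ and $f(u)\le-\frac1{16}$, or return "none". The answer "none" is allowed only if $f>-\frac12$ on the ball $\|u\|\le2$.*

The *cut* at $u'$ is $\ell(u)=f(u')+\langle f'(u'),u-u'\rangle$. By (4),

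$$f(u)\le\ell(u)+\nu\quad\text{if } u,u' \text{ lie in the same piece and } \|u\|,\|u'\|\le1/\nu. \tag{12}$$

Let $p$ be the gauge of the convex set $\{u:\|u\|\le1/\nu,\ f(u)\le1\}$. An affine minorant $\ell(u)=\langle a,u\rangle-b$ of $f$ has $b\ge0$. Its *normalized slope* $\hat\ell=a/(1+b)$ satisfies

$$\langle\hat\ell,u\rangle\le p(u)\qquad(u\in H). \tag{13}$$

**Lemma 4.** *(i) There are vectors $a_0=0,a_1,\dots,a_t$ such that $h(u)=\max_i\langle a_i,u\rangle$ satisfies*

$$h(u)\le p(u)\le(1+\nu)\max\{h(u),\nu\|u\|\}. \tag{14}$$

*(ii) Given $u$ as a linear combination of stored vectors, one can compute deterministically, with one working vector and at most $t+2$ calls, a vector $n(u)$ such that*

$$\langle n(u),\cdot\rangle\le p,\qquad\langle n(u),u\rangle\ge0,\qquad p(u)\le(1+\nu)\max\{\langle n(u),u\rangle,\nu\|u\|\}. \tag{15}$$

**Proof.** (i) If $X_i$ meets the ball of radius $1/\nu$, let $a_i$ be the normalized slope of the cut at one point of the intersection. Otherwise let $a_i=0$. Then $h\le p$ by (13). If $h(u)\le1$ and $\|u\|\le1/\nu$, then $f(u)\le1+\nu$ by (12), so $p(u)\le1+\nu$ by convexity. Homogeneity gives (14).

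(ii) Put $n(0)=0$. For $u\ne0$, start at $u'=u/(\nu\|u\|)$. While $f(u')>1+\nu$, take the cut $\ell$ at $u'$ and move to $u'=u/\langle\hat\ell,u\rangle$. This point is closer to the origin, and $\ell\le1$ there and at all later points. By (12), the loop stops once a piece repeats.

Let $n(u)$ be the normalized slope of the last cut used, recomputed by one more call, or $0$ if no cut was used. The last point satisfies $p(u')\le1+\nu$, which gives (15). □

The vectors $a_i$ are used only in the analysis.

For two stored vectors $v_1,v_2$ and $\theta\in\mathbb R^2$, write $V\theta=\theta_1v_1+\theta_2v_2$. Let $\Theta$ consist of $\lceil2\pi/\nu\rceil$ equally spaced unit vectors. As long as $v_1$ and $v_2$ are unchanged, each $n(V\theta)$ can be recomputed exactly from $\theta$. We choose a basis among these vectors by the volume exchange familiar from rank-revealing factorizations [16].

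**Lemma 5.** *With $\operatorname{poly}(t)$ calls, two working vectors and $O(t^2)$ scalars, one can choose at most $t$ directions in $\Theta$ whose vectors $n(V\theta)$ form a basis of a subspace $E$ with*

$$\operatorname{dist}(n(V\theta),E)\le4m\nu\qquad\text{for all }\theta\in\Theta. \tag{16}$$

**Proof.** Start with an empty list. While (16) fails, append the vector farthest from the span of the list. If the list then has $t+1$ members, delete the one closest to the span of the others. All these distances are determined by inner products of pairs of recomputed vectors.

By (14) and (15), every $n(u)$ is within $2\nu$ of $\operatorname{span}\{a_1,\dots,a_t\}$. The projections of any $t+1$ of them onto this span satisfy a linear relation. The vector with the largest coefficient in absolute value is within $2m\nu$ of the span of the others. Hence each exchange at least doubles the $t$-dimensional volume spanned by the list.

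Let $r_1,\dots,r_t$ be the distances at the first $t$ additions. Every candidate is within $r_j$ of the span of the first $j-1$ choices. So the $j$th singular value of any $t$ candidates is at most $\sqrt t\,r_j$, and their volume is at most $t^{t/2}r_1\cdots r_t$. The volume before the first exchange is $r_1\cdots r_t$, so there are at most $\frac t2\log_2t$ exchanges. □

Algorithm 1 uses cutting planes [17] inside $E$ and perceptron steps in $E^\perp$. When a perceptron step would be too long, it moves the plane instead.

> **Algorithm 1: Local search**
>
> **Step 0.** Set $v_1=v_2=0$.
>
> **Step 1.** Choose $E$ by Lemma 5, and set $q=0$.
>
> **Step 2.** Start with no cuts. While there is an $x\in E$ with $\|x\|\le1$ and $\ell(q+x)\le-\frac18$ for all cuts $\ell$ collected in this step, call the oracle at $q+x$. If $f(q+x)\le-\frac1{16}$, return $q+x$. Otherwise collect the cut at $q+x$.
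>
> **Step 3.** Choose a convex combination $\ell$ of these cuts with $\ell(q+x)>-\frac18$ for all $x\in E$, $\|x\|\le1$. Put $e=P_{E^\perp}\hat\ell$.
>
> **Step 4.** If $\|e\|>1$, go to Step 5. Otherwise set $q\leftarrow q-e/8$. If $\|q\|>2$, or if $q$ has been updated 65 times since Step 1, return "none". Otherwise go to Step 2.
>
> **Step 5.** Put $\sigma=\max\{\langle n(e),e\rangle,\langle n(-e),-e\rangle\}$ and $\bar e=e/(2\sigma)$. Draw a uniform unit vector $\gamma\in\mathbb R^2$ and set
> $$v_1\leftarrow v_1+\gamma_1\bar e,\qquad v_2\leftarrow v_2+\gamma_2\bar e.$$
> If this is the $N$th such move since Step 0, go to Step 0. Otherwise go to Step 1.

**Proposition 2.** *Algorithm 1 stops almost surely and solves (P). It makes $\operatorname{poly}(t)$ calls in expectation, and it uses six vectors and $O(t^2)$ scalars.*

**Proof.** *Correctness.* All points queried in Step 2 have norm at most $3$. If such a point lies in the same piece as an earlier point of that step, then (12) gives $f\le-\frac18+\nu\le-\frac1{16}$ there. So Step 2 examines at most $t+1$ points. The combination in Step 3 exists by the minimax theorem. A returned point clearly meets the requirements of (P).

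Suppose that $\|u^*\|\le2$ and $f(u^*)\le-\frac12$. We show that "none" is never returned. Put $\bar u=u^*/2$ and $\bar q=P_{E^\perp}\bar u$. Write the function in Step 3 as $\ell=\langle a,\cdot\rangle-b$. Then

$$\ell(\bar u)=\tfrac12\ell(u^*)+\tfrac12\ell(0)\le-\tfrac14-\tfrac b2,\qquad\ell(q+P_E\bar u)>-\tfrac18.$$

Subtracting gives $\langle a,q-\bar q\rangle\ge(1+b)/8$. Since $q-\bar q\in E^\perp$, this means $\langle e,q-\bar q\rangle\ge\frac18$. Each update in Step 4 therefore lowers $\|q-\bar q\|^2$ by at least $1/64$. This quantity starts at a value at most $1$. Hence there are at most 64 updates, and $\|q\|\le2$ throughout.

*Number of calls.* Between two moves of the plane there are $\operatorname{poly}(t)$ calls. It suffices to show that, after each execution of Step 0, the probability of $N$ moves is at most $1/2$. We apply Proposition 1 to

$$y_i=(\langle a_i,v_1\rangle,\langle a_i,v_2\rangle),\qquad\xi_i=\langle a_i,\bar e\rangle .$$

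Step 5 replaces $y_i$ by $y_i+\xi_i\gamma$, and the speeds are determined before $\gamma$ is drawn.

In Step 5, (13) gives $p(e)\ge\langle\hat\ell,e\rangle=\|e\|^2\ge\|e\|$. Put $\bar p=\max\{p(e),p(-e)\}$. Since $(1+\nu)\nu\|e\|<\bar p$, (15) gives $\sigma\le\bar p\le(1+\nu)\sigma$. Therefore

$$\|\bar e\|\le\max\{p(\bar e),p(-\bar e)\}\in[\tfrac12,1],$$

and (14) implies $\frac13\le\max_i|\xi_i|\le1$.

It remains to verify (7), which reads $h(V\theta+s\bar e)\ge h(V\theta)-N^{-12}$. For $|\theta|=1$ and $|s|\le1$, the vector $u=V\theta+s\bar e$ is a combination of at most $N$ directions from Step 5, with coefficients in $[-1,1]$. Hence $\|u\|\le N$ and $p(u)\le N$. By (14) and (15),

$$p(u)\le h(u)+3\nu N,\qquad p(u)\le\langle n(u),u\rangle+3\nu N.$$

Let $\theta\in\Theta$. Since $\bar e\perp E$, (16) gives $|\langle n(V\theta),\bar e\rangle|\le4m\nu\le4\nu N$. Thus

$$h(V\theta+s\bar e)\ge\langle n(V\theta),V\theta+s\bar e\rangle-3\nu N\ge p(V\theta)-10\nu N\ge h(V\theta)-10\nu N.$$

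Both $h(V\theta+s\bar e)$ and $h(V\theta)$ are $N$-Lipschitz in $\theta$, and every unit vector is within $\nu$ of $\Theta$. So the inequality holds for all unit $\theta$ with error $12\nu N\le N^{-12}$. This is (7).

*Storage.* We keep $v_1,v_2,q$ and three working vectors. The space $E$ is recorded by its directions and the Gram matrix of its basis.

A point $q+x$ is assembled in one working vector, while the basis vectors are recomputed one at a time in a second. The same two registers suffice to compute the offset of the cut at $q+x$ and its restriction to $q+E$. We record these and the coordinates of $x$, which takes $O(t)$ scalars per cut. The choices in Steps 2 and 3 depend only on such scalars.

In Step 3, the cuts are recomputed from their coordinates and their slopes are accumulated in the third working vector. The component in $E$ is then subtracted, one basis vector at a time. Step 5 needs $e$ and one other working vector. □

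### 3.3. The accelerated method

We use Algorithm 1 to compute inexact steps of Güler's accelerated proximal point method [18]. Given $t,L,R,\varepsilon$, put

$$\mu=\max\Big\{\frac{2L}{\nu^3},\frac{\varepsilon}{R^2}\Big\},\qquad K=\Big\lceil R\sqrt{8\mu/\varepsilon}\,\Big\rceil,\qquad\tau_*=\frac{\mu R^2}{4K^4},\qquad\alpha_k=\frac2{k+2}.$$

> **Algorithm 2: Accelerated method**
>
> Set $z_0=x_0$. For $k=0,\dots,K-1$, do the following.
>
> **Step 1.** Put $\bar x_k=(1-\alpha_k)x_k+\alpha_kz_k$, $c=\bar x_k$ and $\tau=\|F'(\bar x_k)\|^2/(2\mu)$.
>
> **Step 2.** While $\tau>\tau_*$, put $\rho=\sqrt{\tau/\mu}$ and apply Algorithm 1 to
> $$f(u)=\tau^{-1}\big[F(c+\rho u)-F(c)+\mu\rho\langle c-\bar x_k,u\rangle\big].$$
> If it returns a point $u$, set $c\leftarrow c+\rho u/144$. In either case set $\tau\leftarrow(1-\frac1{4608})\tau$.
>
> **Step 3.** Put $x_{k+1}=c$ and $z_{k+1}=z_k+(c-\bar x_k)/\alpha_k$.
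>
> Return $x_K$.

**Theorem 1.** *Let $F$ be $(t,L)$-piecewise smooth on a real Hilbert space, with a minimizer $x^*$. Let $R,\varepsilon>0$. Suppose that $\|x_0-x^*\|\le R$ and that $\|F'(x)\|\le M$ whenever $\|x-x^*\|\le2R$. Then Algorithm 2 uses nine vectors and $O(t^2)$ scalars, stops almost surely, and returns a point with*

$$F(x_K)-F(x^*)\le\varepsilon,\qquad\|x_K-x^*\|\le2R.$$

*Its expected number of oracle calls is at most*

$$\operatorname{poly}(t)\,\Big(1+R\sqrt{L/\varepsilon}\Big)\log\Big(2+\frac{MR}{\varepsilon}\Big).$$

**Proof.** First we analyze Step 2. Put $\varphi(x)=F(x)+\frac\mu2\|x-\bar x_k\|^2$. We show that the loop maintains

$$\varphi(c)-\min\varphi\le\tau. \tag{17}$$

Initially this follows from the subgradient inequality at $\bar x_k$. The function $f$ is $(t,L/\mu)$-piecewise smooth and $L/\mu\le\nu^3/2$, so Proposition 2 applies. Moreover,

$$\varphi(c+\rho u)-\varphi(c)=\tau\big(f(u)+\tfrac12\|u\|^2\big).$$

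If Algorithm 1 returns $u$, convexity gives $f(u/144)+\frac12\|u/144\|^2\le-\frac1{2304}+\frac1{4608}$. So $\varphi(c)$ drops by at least $\tau/4608$.

If it returns "none", write the minimizer of $\varphi$ as $c+\rho u^*$. Strong convexity and (17) give $\|u^*\|\le\sqrt2$. Hence $f(u^*)>-\frac12$, and so $\varphi(c)-\min\varphi\le\tau/2$. In both cases (17) is preserved. On exit, $\varphi(x_{k+1})\le\min\varphi+\tau_*$.

Next we analyze the outer iteration. Let $x^+$ minimize $\varphi$, and put $\beta=1/(2K)$. Then $\frac\mu2\|x_{k+1}-x^+\|^2\le\tau_*$. By strong convexity and Young's inequality, every $x$ satisfies

$$\varphi(x)\ge\varphi(x_{k+1})-\tau_*+\tfrac\mu2\|x-x^+\|^2\ge F(x_{k+1})+(1-\beta)\tfrac\mu2\|x-x_{k+1}\|^2-\tau_*/\beta. \tag{18}$$

Take $x=(1-\alpha_k)x_k+\alpha_kx^*$. Then $x-\bar x_k=\alpha_k(x^*-z_k)$ and $x-x_{k+1}=\alpha_k(x^*-z_{k+1})$. Define

$$\mathcal E_k=\tfrac{k(k+2)}4\big(F(x_k)-F(x^*)\big)+\tfrac\mu2\|z_k-x^*\|^2.$$

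Use the convexity of $F$ in (18), subtract $F(x^*)$, and divide by $\alpha_k^2$. Since $(1-\alpha_k)/\alpha_k^2=k(k+2)/4$ and $(k+1)(k+3)/4\le\alpha_k^{-2}\le K^2$, we obtain

$$(1-\beta)\mathcal E_{k+1}\le\mathcal E_k+2K^3\tau_*.$$

Because $(1-\beta)^{-K}\le2$, it follows that $\mathcal E_k\le2(\mathcal E_0+2K^4\tau_*)\le2\mu R^2$ for all $k\le K$. Hence $F(x_K)-F(x^*)\le8\mu R^2/K^2\le\varepsilon$, and $\|z_k-x^*\|\le2R$. The points $x_k$ and $\bar x_k$ are convex combinations of the $z_j$, so they are also within $2R$ of $x^*$.

Finally we count calls and vectors. Since $\mu R^2\ge\varepsilon$, we have $K^2\le32\mu R^2/\varepsilon$. At the start of Step 2, therefore,

$$\frac\tau{\tau_*}\le\frac{2M^2K^4}{\mu^2R^2}\le\frac{2048M^2R^2}{\varepsilon^2}.$$

Each outer iteration thus runs Algorithm 1 $O(\log(2+MR/\varepsilon))$ times. Also $K\le\operatorname{poly}(t)(1+R\sqrt{L/\varepsilon})$. Proposition 2 now gives the expected number of calls.

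Besides the six vectors of Algorithm 1, we store $x_k$, $z_k$ and $c$. The point $\bar x_k$ is a linear combination of these. Hence a call to $f$ needs one call to $F$ and no further register. □

### 3.4. The multiple-sets split equality problem

**Theorem 2.** *Suppose that (1) is consistent. Let $L\ge1+\|G\|^2$ and $R\ge\operatorname{dist}(w_0,\Omega)$ be given, with $R>0$. Each of the following can be done using only selections and $O(t^2)$ scalars.*

*(i) For $0<\varepsilon\le\sqrt LR$, a method with nine vectors finds $w$ with $\operatorname{res}(w)\le\varepsilon$. Its expected number of selections is at most*

$$\operatorname{poly}(t)\,\frac{\sqrt LR}{\varepsilon}\,\log\frac{2\sqrt LR}{\varepsilon}.$$

*(ii) Suppose also that $\operatorname{dist}(w,\Omega)\le\kappa\operatorname{res}(w)$ whenever $\|w-w_0\|\le6R$, for a given $\kappa\ge1$. Then a method with nine vectors produces points $w_j$ with $\|w_j-w_\infty\|\le6R\,2^{-j}$ for some $w_\infty\in\Omega$. Each point costs at most $\operatorname{poly}(t)\,\kappa\sqrt L\log(2\kappa\sqrt L)$ selections in expectation.*

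*(iii) Without any error bound, a method with ten vectors produces points $w_j$ that converge strongly to $P_\Omega w_0$ and satisfy $\operatorname{res}(w_j)\le2\sqrt LR\,2^{-j}$. The first $j$ points cost at most $\operatorname{poly}(t)\,j^22^j$ selections in expectation.*

**Proof.** (i) Apply Theorem 1 to $g$ with accuracy $\varepsilon^2/2$. By (5), we may take $M=2LR$.

(ii) Put $R_j=2^{-j}R$, and suppose inductively that $\operatorname{dist}(w_j,\Omega)\le R_j$. Obtain $w_{j+1}$ by applying (i) at $w_j$ with radius $R_j$ and accuracy $R_j/(2\kappa)$. Theorem 1 gives $\|w_{j+1}-w_j\|\le3R_j$, so $\|w_{j+1}-w_0\|\le6R$. The error bound then gives $\operatorname{dist}(w_{j+1},\Omega)\le R_{j+1}$. Summing the step lengths proves the claim.

(iii) Store $w_0$ in the tenth register and put $w^*=P_\Omega w_0$. For $j\ge1$, let $\eta_j=4^{-j}L$, and let $u_j$ minimize

$$F_j(w)=g(w)+\tfrac{\eta_j}2\|w-w_0\|^2.$$

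Comparison with $w^*$ gives $\|u_j-w_0\|\le\|w^*-w_0\|\le R$ and $\operatorname{res}(u_j)\le\sqrt{\eta_j}R$. By weak lower semicontinuity, every weak cluster point of $\{u_j\}$ lies in $\Omega$ and is no farther from $w_0$ than $w^*$. Hence $u_j\rightharpoonup w^*$, and the bound on $\|u_j-w_0\|$ makes the convergence strong.

The function $F_j$ is $(t,2L)$-piecewise smooth and $\eta_j$-strongly convex. By (5), $\|F_j'\|\le7LR$ within distance $2R$ of $u_j$. Starting at $w_0$, run Algorithm 2 successively for $i=0,\dots,j-1$, with radius $R_i=2^{-i}R$ and accuracy $\eta_jR_i^2/8$. By strong convexity, each run halves the bound on the distance to $u_j$. By Theorem 1, each run costs at most $\operatorname{poly}(t)\,j2^j$ selections in expectation.

The result $w_j$ satisfies $\|w_j-u_j\|\le2^{-j}R$. Thus $w_j\to w^*$. The residual bound follows because $\operatorname{res}$ is $\sqrt L$-Lipschitz, and summing over $j$ gives the cost. □

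**Remark 1.** Theorem 1 allows $L=0$. For $t$ half-spaces with a common point, the largest distance to them is $(t+1,0)$-piecewise smooth with $M=1$, the extra piece being the intersection. So nine vectors and an expected $\operatorname{poly}(t)\log(2+R/\varepsilon)$ selections give a point within $\varepsilon$ of every half-space. This bound involves neither the dimension nor the angles between the constraints.

## 4. Examples

We give two standard examples for comparison with Theorem 2. In both, $t=2$, $H_2=\{0\}$ and $G=0$.

**Example 1.** Let $S_1$ and $S_2$ be lines through the origin of $\mathbb R^2$ at an angle $\vartheta$, where $\sin\vartheta=2\varepsilon/R$ is small. Start on $S_1$ at distance $R$ from the origin. With $\lambda_n=2$, iteration (3) is the method of alternating projections, and $\operatorname{res}(w_n)=2\varepsilon\cos^n\vartheta$. Reaching residual $\varepsilon$ therefore takes order $R^2/\varepsilon^2$ selections.

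Here the error bound constant $\kappa$ is of order $1/\vartheta$. Halving the distance to the solution takes order $\kappa^2$ selections, against order $\kappa\log\kappa$ in Theorem 2(ii).

**Example 2.** This is the usual chain construction [5]. In $\mathbb R^{k+1}$, put $a=R/\sqrt{k+1}$. Define $S_1$ by $x_1=a$ and $x_j=x_{j+1}$ for even $j\le k$. Define $S_2$ by $x_j=x_{j+1}$ for odd $j\le k$. The only solution is $(a,\dots,a)$, at distance $R$ from $w_0=0$.

Consider any method of Definition 2, with any number of vectors. By induction, after $j$ selections all its vectors are supported on the first $j$ coordinates. After $k$ selections, then, $x_{k+1}=0$, and the $k+1$ numbers $a-x_1,\ x_1-x_2,\dots,x_k-x_{k+1}$ sum to $a$. Hence

$$\operatorname{dist}(x,S_1)^2+\operatorname{dist}(x,S_2)^2\ge\frac{a^2}{2(k+1)},\qquad\operatorname{res}(x)\ge\frac R{2(k+1)}.$$

So every such method, randomized or not, needs order $R/\varepsilon$ selections in the worst case.

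## 5. Conclusions

For a fixed number $t\ge2$ of sets, the selection technique attains the best dimension-free rate in the model of Definition 2, up to one logarithm, with nine stored vectors. More generally, accelerated minimization of a convex function with unknown smooth pieces does not require storing a bundle. A random walk finds a plane from which the needed directions can be recomputed.

These are complexity results, and the method is not practical as it stands. The constants in (6) lead to a very large power of $t$, and the recomputation relies on exact, repeatable oracle answers. We leave open the best dependence on $t$ with a constant number of vectors, whether randomization is needed, and whether the logarithm can be removed.

## References

1. Censor, Y.; Elfving, T. A multiprojection algorithm using Bregman projections in a product space. *Numer. Algorithms* **1994**, *8*, 221–239.
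2. Moudafi, A. Alternating CQ-algorithms for convex feasibility and split fixed-point problems. *J. Nonlinear Convex Anal.* **2014**, *15*, 809–818.
3. Tian, D.; Jiang, L.; Shi, L. Gradient methods with selection technique for the multiple-sets split equality problem. *Mathematics* **2019**, *7*, 928.
4. Yao, Y.; Postolache, M.; Zhu, Z. Gradient methods with selection technique for the multiple-sets split feasibility problem. *Optimization* **2020**, *69*, 269–281.
5. Nesterov, Y. *Introductory Lectures on Convex Optimization*; Kluwer: Boston, MA, USA, 2004.
6. Han, X.Y.; Lewis, A.S. Survey descent: A multipoint generalization of gradient descent for nonsmooth optimization. *SIAM J. Optim.* **2023**, *33*, 36–62.
7. Zhang, Z.; Sra, S. Linearly convergent algorithms for nonsmooth problems with unknown smooth regions. *arXiv* **2025**, arXiv:2507.19465.
8. Lin, Z.; Zhang, Z. Accelerated prox-level methods for unknown piecewise-smooth optimization I: Convex optimization. *arXiv* **2026**, arXiv:2601.14680.
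9. Kiwiel, K.C. An aggregate subgradient method for nonsmooth convex minimization. *Math. Program.* **1983**, *27*, 320–341.
10. Lan, G. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Math. Program.* **2015**, *149*, 1–45.
11. Davis, D.; Jiang, L. A local nearly linearly convergent first-order method for nonsmooth functions with quadratic growth. *arXiv* **2022**, arXiv:2205.00064.
12. Woodworth, B.; Srebro, N. Open problem: The oracle complexity of convex optimization with limited memory. In *Proceedings of the Conference on Learning Theory*, 2019; arXiv:1907.00762.
13. Blanchard, M. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. *arXiv* **2024**, arXiv:2404.06720.
14. Lovett, S.; Meka, R. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.* **2015**, *44*, 1573–1582.
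15. Schneider, R. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed.; Cambridge University Press: Cambridge, UK, 2014.
16. Gu, M.; Eisenstat, S.C. Efficient algorithms for computing a strong rank-revealing QR factorization. *SIAM J. Sci. Comput.* **1996**, *17*, 848–869.
17. Kelley, J.E. The cutting-plane method for solving convex programs. *J. Soc. Indust. Appl. Math.* **1960**, *8*, 703–712.
18. Güler, O. New proximal point algorithms for convex minimization. *SIAM J. Optim.* **1992**, *2*, 649–664.
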